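\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\cvd}{\hfill$\blacksquare$\par\medskip}

\title{Learning Model Predictive Control for Iterative Tasks:\\ Geometric Convergence to the Optimum for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli for constrained linear systems is analyzed. Existing optimality theorems assume that the iterations converge. We prove that they converge to the infinite horizon optimum, at a geometric rate, under a splitting condition on the active constraints. This condition is strictly weaker than the known linear independence condition, and it is necessary in a worst-case sense. For arbitrary convex constraints, and with no constraint qualification, each iteration multiplies the suboptimality by a factor exponentially small in the horizon. If a vanishing barrier is added to the cost, a horizon one step longer than the controllability index suffices. Examples show that this horizon and the form of the geometric rate cannot be improved.
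\end{abstract}

\section{INTRODUCTION}

A learning MPC repeats a control task and builds its terminal set and terminal cost from the recorded trajectories \citep{RB18}. For linear systems, \citet{RB17} gave a convex formulation that is recursively feasible and has a non-increasing iteration cost. Their optimality result states that, \emph{if} the trajectories converge as the iteration index grows, the limit solves the infinite horizon problem. It is stated for every horizon $N>1$ in their Theorem 3, and with an interior condition on the one-step predecessor and successor sets in their Theorem 4. That condition requires the input matrix to have full row rank.

The strongest later result known to us is due to \citet{RLMFJ}. For quadratic costs and polyhedral constraints, they show that a fixed point \emph{reached after finitely many iterations} is optimal if a linear independence constraint qualification (LICQ) holds on the windows of $N-1$ steps. They deduce that the cost decreases strictly unless it is optimal, and they give a numerical example of a suboptimal fixed point. Strict decrease, however, neither identifies the limit of an infinite sequence of iterations nor gives a rate. For a related scheme, \citet{LXL} show that the limit, if it exists, is optimal on every window of $N$ steps with fixed endpoints.

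Our objective is to prove convergence, to measure its speed, and to find what it requires of the horizon and of the constraints. Let $\nu$ be the controllability index and $e_j$ the suboptimality at iteration $j$. For smooth strongly convex costs, the contributions are the following.
\emph{(i):} [\emph{global optimality}] if $N\ge\nu+1$ and one cluster point of the iterations has a splitting property, then $e_j\to0$ geometrically (Theorem~\ref{th:main}). The property follows from LICQ, and it also admits active state constraints, redundant constraints and uncontrollable modes.
\emph{(ii):} [\emph{no qualification}] for arbitrary closed convex constraints, $e_j\le C\sigma^Ne_{j-1}$ at every iteration, with $C$ and $\sigma<1$ independent of $N$ (Theorem~\ref{th:long}).
\emph{(iii):} [\emph{shortest horizon}] with a vanishing barrier and a strictly feasible first trajectory, $N=\nu+1$ gives $e_j\to0$ for arbitrary closed convex constraints (Theorem~\ref{th:barrier}).
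\emph{(iv):} [\emph{sharpness}] the horizon $\nu+1$, the splitting property and the form of the bound in \emph{(ii)} cannot be improved, in the senses made precise in Section~\ref{sec:ex}.
Results \emph{(i)} and \emph{(ii)} concern the unmodified controller.

The proofs view one iteration as a sweep over overlapping time windows. Decomposing the error into feasible local pieces is the idea behind constraint decomposition methods \citep{Tai}. Factors exponentially small in the overlap are known for Schwarz schemes \citep{SAZ,NSAZ}, which exchange primal and dual boundary data, whereas the LMPC stores no multipliers. We also use the hole-filling argument of \citet{Widman} and the idea of barrier-based MPC \citep{WH}.

The paper is organized as follows. Section 2 gives the notation and the assumptions. Section 3 recalls the controller and proves the convergence results. Section 4 contains the examples that establish sharpness.

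\section{PROBLEM FORMULATION}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\Z:=\mathcal X\times\mathcal U,
\end{equation}
where $B\ne0$ and the sets $\mathcal X\subseteq\rr^n$, $\mathcal U\subseteq\rr^m$ are closed and convex. The target equilibrium is translated to the origin. A \emph{trajectory} is a sequence $z=(z_k)_{k\ge0}$ that obeys the dynamics and starts at $x_0=x_S$. We call $z_k$ its $k$-th \emph{stage}. Let $J(z)=\sum_{k\ge0}h(z_k)$, and let $\F$ be the convex set of trajectories with all stages in $\Z$ and finite cost. The problem to be solved is
\begin{equation}\label{eq:ocp}
J^*=\min_{z\in\F}J(z).
\end{equation}

\begin{assumption}\label{a1}
The set $\Z$ contains the closed ball of radius $r_0>0$ about the origin, and a trajectory $z^0\in\F$ is given.
\end{assumption}
\begin{assumption}\label{a2}
$h(x,u)=g(Hx,u)$, where $(A,H)$ is detectable and $g$ is differentiable and strictly convex, with $g\ge g(0)=0$.
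\end{assumption}
For the rates we need one more assumption.
\begin{assumption}\label{a3}
On every ball, $g$ is strongly convex and $\nabla g$ is Lipschitz.
\end{assumption}
Assumptions \ref{a2}--\ref{a3} hold for $h=x^\top Qx+u^\top Ru$ with $R\succ0$, $Q\succeq0$ and $(A,Q^{1/2})$ detectable. Section~\ref{sec:short} shows that differentiability cannot be dropped.

We write $|\cdot|$ for the Euclidean norm, $\|y\|_S^2=\sum_{k\in S}|y_k|^2$ and $\|y\|=\|y\|_{[0,\infty)}$. We also write $\langle\nabla J(y),w\rangle=\sum_k\nabla h(y_k)^\top w_k$. The letter $C$ denotes constants that depend on the problem data and on $z^0$, but not on the time or the iteration index. They may depend on $N$ only in Theorems \ref{th:main} and \ref{th:barrier} and their proofs.

Choose $\Lambda$ with $A-\Lambda H$ Schur stable. Then
\begin{equation}\label{eq:obs}
x_{k+1}=(A-\Lambda H)x_k+\Lambda Hx_k+Bu_k .
\end{equation}
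The function $g$ has compact sublevel sets and vanishes only at zero. Hence \eqref{eq:obs} shows that $y_k\to0$ for every $y\in\F$, and that a bound on $J(y)$ gives a bound on $\sup_k|y_k|$. Under Assumption~\ref{a3} it also gives a bound on $\|y\|$.

By a diagonal argument, every sequence in $\F$ with bounded cost has a \emph{cluster point}, meaning a stagewise limit of a subsequence. By Fatou's lemma the cluster point lies in $\F$, and its cost is at most the lower limit of the costs along that subsequence. With strict convexity, this shows that \eqref{eq:ocp} has a unique solution $z^*$.

\subsection{Convex Safe Set and Terminal Cost}

Let $z^j$ be the trajectory realized at iteration $j$, and put
\[
J^j=J(z^j),\qquad e_j=J^j-J^*,\qquad \delta_j=J^{j-1}-J^j .
\]
After iteration $j$ the stored data and the terminal cost are
\begin{align}
\mathcal E^j&=\{(0,0)\}\cup\Big\{\Big(x_t^i,\ \sum_{k\ge t}h(z_k^i)\Big):\ i\le j,\ t\ge0\Big\},\label{eq:data}\\
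P^j(x)&=\min\{c:(x,c)\in\operatorname{Conv}(\mathcal E^j)\}.\notag
\end{align}
The convex safe set $\mathcal{CS}^j$ is the domain of $P^j$. Including the point $(0,0)$ amounts to taking the closed convex hull, as in \citet{RLMFJ}, and makes $\mathcal E^j$ compact. Thus $P^j$ is convex and lower semicontinuous, and each finite value is attained by a finite convex combination.

\subsection{Variations}

A \emph{variation} is a sequence $d_k=(\xi_k,v_k)$ with $\xi_0=0$ and $\xi_{k+1}=A\xi_k+Bv_k$. The difference of two trajectories is a variation. Let $I_t=\{t,\dots,t+N-1\}$, and let $\V_t$ be the space of variations that vanish outside $I_t$. Such a variation has $\xi_t=\xi_{t+N}=0$.

The \emph{controllability index} $\nu\le n$ is the least integer for which the range of $[B,AB,\dots,A^{\nu-1}B]$ is the whole reachable subspace. Controllability is not assumed. The states of a variation lie in this $A$-invariant subspace, so they can be steered to zero in $\nu$ steps by a fixed linear rule. Applying the rule at time $s$ gives a linear map $\Gamma_s$ on variations with
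\begin{equation}\label{eq:cut}
(\Gamma_sd)_k=d_k\ \ (k<s),\qquad(\Gamma_sd)_k=0\ \ (k\ge s+\nu),\qquad\|\Gamma_sd\|_{[s,\infty)}\le\kappa|\xi_s|,
\end{equation}
where $\kappa$ depends only on $(A,B)$. For $y,y'\in\F$, the stages $k\ge s$ of $y'+\Gamma_s(y-y')$ tend to zero uniformly as $s\to\infty$, and
\begin{equation}\label{eq:splice}
\lim_{s\to\infty}J\big(y'+\Gamma_s(y-y')\big)=J(y).
\end{equation}

By \eqref{eq:obs}, every variation satisfies
\begin{equation}\label{eq:det}
\|d\|^2_{[0,T)}\le C\sum_{k<T}|(H\xi_k,v_k)|^2\qquad(T\le\infty).
\end{equation}
Put $D(p,q)=\frac12h(p)+\frac12h(q)-h(\frac{p+q}2)$. Under Assumption~\ref{a3}, \eqref{eq:det} gives, for trajectories whose stages lie in a fixed ball,
\begin{equation}\label{eq:strong}
\|y-y'\|^2_{[0,T)}\le C\sum_{k<T}D(y_k,y'_k).
\end{equation}
In particular, let $p$ minimize $J$ over a convex subset of $\F$ that contains $y$. The midpoint costs at least $J(p)$, so
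\begin{equation}\label{eq:growth}
\|y-p\|^2\le C\big(J(y)-J(p)\big).
\end{equation}

\section{LMPC FOR LINEAR SYSTEMS}

In this section we recall the controller and compare its predictions with the realized trajectory. The convergence results follow from this comparison.

\subsection{LMPC Control Design}

At time $t$ of iteration $j\ge1$, the controller of \citet{RB17} solves
\begin{equation}\label{eq:lmpc}
\begin{aligned}
V_t^j=\min\ &\sum_{k\in I_t}h(x_{k|t},u_{k|t})+P^{j-1}(x_{t+N|t})\\
\text{s.t. }&x_{k+1|t}=Ax_{k|t}+Bu_{k|t},\quad(x_{k|t},u_{k|t})\in\Z\quad(k\in I_t),\\
&x_{t|t}=x_t^j,\quad x_{t+N|t}\in\mathcal{CS}^{j-1},
\end{aligned}
\end{equation}
and applies the first optimal input. The objective is lower semicontinuous, coercive and strictly convex in the inputs. A feasible problem therefore has exactly one solution.

The \emph{planned trajectory} $y^{j,t}$ equals $z^j$ before time $t$ and equals this solution on $I_t$. To continue it, write $(x_{t+N|t},P^{j-1}(x_{t+N|t}))$ as a convex combination of points of $\mathcal E^{j-1}$, and follow the same combination of the corresponding stored tails. The tail of $(0,0)$ is zero. Note that $y^{j,t}_k=z_k^j$ for all $k\le t$.

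\subsection{Recursive feasibility and prediction error}

For a fixed $j$ we abbreviate $z=z^j$ and $y^t=y^{j,t}$, and we put
\[
W_t=\sum_{k<t}h(z_k)+V_t^j,\qquad\rho_t=\|y^t-z\|_{I_t},\qquad\rho^2=\sum_{t\ge0}\rho_t^2 .
\]
Part (a) of the next lemma is the argument of \citet{RB17}.

\begin{lemma}\label{lem}
Let Assumptions \ref{a1}--\ref{a2} hold.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:lmpc} is always feasible, and $z,y^t\in\F$. Moreover $J(y^t)\le W_t$ and $J^j\le W_{t+1}\le W_t\le J^{j-1}$.
\item[(b)] If $w\in\V_t$ and $y^t+w\in\F$, then $J(y^t+w)\ge J(y^t)$ and $\langle\nabla J(y^t),w\rangle\ge0$.
\item[(c)] $\sup_t\rho_t\to0$ as $j\to\infty$. Under Assumption~\ref{a3}, $\rho^2\le CN^2\delta_j$.
\item[(d)] Let Assumption~\ref{a3} hold and let $p\in\F$. Suppose that $z-p=\sum_tw^t$ with $w^t\in\V_t$, $\sum_t\|w^t\|^2<\infty$ and $\langle\nabla J(y^t),w^t\rangle\le0$. Then
\[
J(z)-J(p)\le L\rho\Big(\sum_t\|w^t\|^2\Big)^{1/2},
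\]
where $L$ is a Lipschitz constant of $\nabla h$ on a set containing the origin and all stages of $z$ and of the $y^t$.
\end{enumerate}
\end{lemma}

\pf (a) We use induction on $j$ and $t$. The first $N$ stages of $z^{j-1}$ are feasible at time $0$, so $W_0\le J^{j-1}$. Convexity of $\Z$ and $h$ gives $y^t\in\F$ and $J(y^t)\le W_t$. It also gives $h(y^t_{t+N})+P^{j-1}(x')\le P^{j-1}(x_{t+N|t})$, where $x'$ is the state of $y^t$ at time $t+N+1$. So the restriction of $y^t$ to $I_{t+1}$ is feasible at time $t+1$, with objective at most $V_t^j-h(z_t)$. Hence $W_{t+1}\le W_t$. Finally, $\sum_{k<s}h(z_k)\le W_s\le W_t$ for all $s\ge t$.

(b) Adding $w$ changes neither the initial nor the terminal state in \eqref{eq:lmpc}. This proves the first inequality. Apply it to $\alpha w$ and let $\alpha\downarrow0$ to get the second.

(c) The restriction of $(y^t+y^{t+1})/2$ to $I_{t+1}$ is feasible at time $t+1$, so its objective is at least $V^j_{t+1}$. Since $P^{j-1}$ is convex,
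\begin{equation}\label{eq:mid}
\sum_{k\in I_{t+1}}D(y_k^t,y_k^{t+1})\le\tfrac12(W_t-W_{t+1})\le\tfrac12\delta_j .
\end{equation}
The plans $y^s$ and $y^{s+1}$ agree up to stage $s$, and $z=y^{t+N-1}$ on $I_t$. Therefore
\begin{equation}\label{eq:tele}
\rho_t\le\sum_{s=t}^{t+N-2}\|y^s-y^{s+1}\|_{I_{s+1}} .
\end{equation}
By (a), $\delta_j\to0$ and all plans have their stages in one ball. On that ball, strict convexity of $g$ and compactness show that the differences of $(Hx,u)$ tend to zero uniformly as $D\to0$. The first claim now follows from \eqref{eq:mid}, \eqref{eq:det} and \eqref{eq:tele}. Under Assumption~\ref{a3}, \eqref{eq:strong} and \eqref{eq:mid} give $\|y^s-y^{s+1}\|^2_{I_{s+1}}\le C(W_s-W_{s+1})$. Square \eqref{eq:tele}, sum over $t$, and use $\sum_s(W_s-W_{s+1})\le\delta_j$.

(d) The sequence $\nabla h(z_k)$ is square summable, and each stage lies in at most $N$ windows. The following sums thus converge absolutely, and by convexity
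\[
J(z)-J(p)\le\sum_t\langle\nabla J(z),w^t\rangle\le\sum_t\langle\nabla J(z)-\nabla J(y^t),w^t\rangle\le L\sum_t\rho_t\|w^t\| .
\]
The Cauchy--Schwarz inequality concludes the proof. \cvd

\subsection{Convergence properties}

For $\bar z\in\F$, let $\K_k=\{\alpha(p-\bar z_k):p\in\Z,\ \alpha\ge0\}$ be the cone of feasible directions at stage $k$. Let $\K$ be the convex cone of variations with $d_k\in\K_k$ for all $k$. Fix $\tau\ge1$ such that $\bar z_k\in\Int\Z$ for $k\ge\tau$. For those $k$, $\K_k$ is the whole space.

We call $\Z$ \emph{locally polyhedral along} $\bar z$ if it coincides with a polyhedron near each $\bar z_k$. This holds if $\Z$ is a polyhedron, and it is no restriction at interior stages. Since $\bar z_k\to0$, it provides one radius $r_1>0$ such that, for all $k$,
\begin{equation}\label{eq:radius}
p\in\K_k,\ |p|\le r_1\ \Longrightarrow\ \bar z_k+p\in\Z .
\end{equation}

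\begin{definition}
A trajectory $\bar z\in\F$ is \emph{$N$-splittable} if $\Z$ is locally polyhedral along $\bar z$ and, for every $d\in\K$ and $t\ge1$, there is a variation $a$ with
\begin{equation}\label{eq:split}
a\in\K,\qquad d-a\in\K,\qquad a_k=d_k\ \ (k<t),\qquad a_k=0\ \ (k\ge t+N-1).
\end{equation}
We call $a$ a \emph{head} of $d$ at time $t$.
\end{definition}

The definition involves only the dynamics and the active constraints. If $N\ge\nu+1$ and $t\ge\tau$, then $\Gamma_td$ is a head. Only finitely many inclusions between finite-dimensional polyhedral cones remain to be checked.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys} in closed loop with the LMPC \eqref{eq:lmpc}, with $N\ge\nu+1$. Let Assumptions \ref{a1}--\ref{a2} hold, and suppose that some cluster point of $(z^j)$ is $N$-splittable. Then $J^j\to J^*$ and $z^j\to z^*$ stagewise. If Assumption~\ref{a3} also holds, there is $\theta\in(0,1)$ such that $e_j\le\theta e_{j-1}$ for all large $j$. In particular,
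\[
J^j-J^*\le C\theta^j,\qquad\|z^j-z^*\|^2\le C\theta^j .
\]
\end{theorem}

\pf Let $\bar z$ be the cluster point. In Steps 1--3, $j$ runs along a subsequence converging to it.

\emph{Step 1: $\langle\nabla J(\bar z),w\rangle\ge0$ for every $t$ and $w\in\K\cap\V_t$.}
By Lemma~\ref{lem}(c), $y^{j,t}\to\bar z$ on $I_t$. Scale $w$ so that $\|w\|\le r_1/2$. Since $y^{j,t}-\bar z+w\in\K$, \eqref{eq:radius} gives $y^{j,t}+w\in\F$ for large $j$. Now pass to the limit in Lemma~\ref{lem}(b). The gradient of a differentiable convex function is continuous.

\emph{Step 2: $\bar z=z^*$.}
Let $d\in\K$ have finite support. Subtract from $d$ a head at time $1$, subtract from the remainder a head at time $2$, and so on. The successive heads lie in $\K\cap\V_0,\ \K\cap\V_1,\dots$. After $t$ subtractions the remainder lies in $\K$, vanishes before stage $t$, and equals $d$ from stage $t+N-1$ on. For large $t$ it therefore lies in $\V_t$. Step 1 gives $\langle\nabla J(\bar z),d\rangle\ge0$, so $J(\bar z+d)\ge J(\bar z)$.

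For any $y\in\F$ and $s\ge\tau$, this applies to $d=\Gamma_s(y-\bar z)$. By \eqref{eq:splice}, $J(y)\ge J(\bar z)$.

\emph{Step 3: $J^j\to J^*$.}
Put $q^j=z^0+\Gamma_s(z^j-z^0)$. For $s$ large and fixed, $q^j\in\F$ for all large $j$, because its stages $k\ge s$ lie in the ball of radius $r_0$. Its restriction to $I_s$ leads from $x_s^j$ to the stored state $x^0_{s+N}$. Hence $J^j\le W_s\le J(q^j)$. Only the first $s+\nu$ stages of $q^j$ depend on $j$, so
\[
\lim_jJ^j\le J\big(z^0+\Gamma_s(z^*-z^0)\big).
\]
By \eqref{eq:splice} the right side tends to $J^*$ as $s\to\infty$. Since $J^j$ is monotone, the whole sequence tends to $J^*$. Every cluster point is then optimal, so $z^j\to z^*$ stagewise.

\emph{Step 4: the rate.}
Fix $j$, and put $d=z-z^*$ and $d^t=y^t-z^*\in\K$. By \eqref{eq:growth} and Lemma~\ref{lem}(c),
\begin{equation}\label{eq:size}
\|d\|^2+\rho^2\le C(e_j+\delta_j)=Ce_{j-1}.
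\end{equation}
We choose a head $a^t$ of $d^t$ at time $t+1$. If $t+1\ge\tau$, take $a^t=\Gamma_{t+1}d^t$. Then $\|a^t\|_{[t,\infty)}\le C|d_t|$, because $d^t_t=d_t$.

For each of the finitely many other $t$, \eqref{eq:split} is a solvable finite system of linear equations and inequalities in the first $t+N$ stages of $a^t$. Its matrix is fixed, and its right side is linear in the first $t+N$ stages of $d^t$. By the bound of \citet{Hoffman}, a solvable system $Ma\le c$ has a solution with $|a|\le C_M|c|$, where $C_M$ depends only on $M$. So we can arrange that
\[
\|a^t\|\le C\|d^t\|_{[0,t+N)}\le C(\|d\|+\rho).
\]

Set $a^{-1}=0$ and $w^t=a^t-a^{t-1}$. The head $a^t$ equals $d$ up to stage $t$ and vanishes from stage $t+N$ on. Hence $w^t\in\V_t$ and $\sum_tw^t=d$. The bounds on $a^t$ and \eqref{eq:size} give $\sum_t\|w^t\|^2\le Ce_{j-1}$.

Subtracting $w^t$ from $y^t$ replaces the head of the current plan by the head of the previous one:
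\[
y^t-w^t-z^*=(d^t-a^t)+a^{t-1}\in\K .
\]
On $I_t$ this variation has norm at most $\|d\|+\rho+\|w^t\|\le C\sqrt{e_{j-1}}$. For large $j$ this is less than $r_1$, uniformly in $t$. By \eqref{eq:radius}, $y^t-w^t\in\F$, and Lemma~\ref{lem}(b) gives $\langle\nabla J(y^t),w^t\rangle\le0$. Parts (c) and (d) of the lemma now yield
\[
e_j^2\le C\delta_je_{j-1}=C(e_{j-1}-e_j)e_{j-1}.
\]
Thus $e_j\le\theta e_{j-1}$, where $\theta\in(0,1)$ solves $\theta^2=C(1-\theta)$. The bound on $\|z^j-z^*\|$ follows from \eqref{eq:growth}. \cvd

Next we compare the splitting property with the earlier conditions.

\begin{proposition}\label{prop:cq}
Let $N\ge\nu+1$ and let $\Z$ be locally polyhedral along $\bar z\in\F$. Each of the following implies that $\bar z$ is $N$-splittable.
\begin{enumerate}
\item[(a)] (LICQ) For every $t\ge1$, consider the constraints \eqref{eq:sys} on stages $t,\dots,t+N-2$, together with $x_t=\bar x_t$ and $x_{t+N-1}=\bar x_{t+N-1}$. The gradients of the equalities and of the inequalities active at $\bar z$ are linearly independent.
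\item[(b)] For every $t\ge1$, the stages $t,\dots,t+N-2$ of $\bar z$ include $\nu$ consecutive stages in $\Int\Z$.
\item[(c)] $B$ has rank $n$, and $\bar u_k\in\Int\mathcal U$ for all $k$.
\end{enumerate}
\end{proposition}

\pf Fix $d\in\K$ and $t\ge1$. In case (a), full row rank gives a solution of the dynamics on stages $t,\dots,t+N-2$ that leads from $\xi_t$ to $0$ and is annihilated by all active inequality rows. Extend it by $d$ before these stages and by zero after them. The result satisfies \eqref{eq:split}. In case (b), take $a=\Gamma_sd$, where $s$ is the first of the $\nu$ interior stages. In case (c), $\nu=1$ and we take $a=\Gamma_td$. At stage $t$ the state components of $a$ and $d-a$ are $\xi_t$ and $0$, and their input components are unrestricted. \cvd

\begin{remark}
By (a), Theorem~\ref{th:main} contains Theorem 2 of \citet{RLMFJ} for detectable costs. For invertible $B$ and polyhedral $\mathcal X$, the interior condition of \citet{RB17} implies (c). By (b), the splitting hypothesis holds automatically when there are no constraints.
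\end{remark}

\begin{remark}
LICQ fails for every $N$ if $(A,B)$ is not controllable or if a state constraint is active at some $t\ge1$. Splitting allows both. For example, take the double integrator with bounds on the position only. Every $\bar z\in\F$ is $3$-splittable, however long it stays on a bound. A head at time $t$ is obtained by keeping the position variation up to time $t+1$ and setting it to zero afterwards.
\end{remark}

\subsection{Convergence without a constraint qualification}

The next result places no condition on the active constraints or on the shape of $\Z$, and it holds from the first iteration.

\begin{theorem}\label{th:long}
Consider system \eqref{eq:sys} in closed loop with the LMPC \eqref{eq:lmpc}. Let Assumptions \ref{a1}--\ref{a3} hold. There are $C>0$ and $\sigma\in(0,1)$, depending only on the problem data and on $J^0$, such that
\[
J^j-J^*\le C\sigma^N(J^{j-1}-J^*)\qquad\text{for all }N\ge1,\ j\ge1 .
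\]
In particular, $z^j\to z^*$ geometrically whenever $C\sigma^N<1$.
\end{theorem}

\pf Fix $j$. Let $p^t$ minimize $J$ among the trajectories in $\F$ that agree with $z$ before stage $t$. It exists by the argument used for $z^*$. We have $p^0=z^*$ and $\sum_{k<t}h(z_k)\le J(p^t)\le J^j$. So the numbers $\gamma_t=J(p^{t+1})-J(p^t)\ge0$ satisfy $\sum_t\gamma_t=e_j$.

By \eqref{eq:growth}, $\|p^{t+1}-p^t\|^2\le C\gamma_t$. Since $z=p^{t+N}$ on $I_t$, telescoping gives $\sum_t\|p^t-z\|^2_{I_t}\le CN^2e_j$. With Lemma~\ref{lem}(c), we obtain
\begin{equation}\label{eq:yp}
\sum_t\|y^t-p^t\|_{I_t}^2\le CN^2(\delta_j+e_j)=CN^2e_{j-1}.
\end{equation}

Now fix $t$ and write $y=y^t$, $p=p^t$ and $d=y-p$. The variation $d$ vanishes before stage $t$. Choose $\lfloor(N-1)/\nu\rfloor$ disjoint blocks of $\nu$ consecutive stages in $\{t+1,\dots,t+N-1\}$. Call a block \emph{good} if $|y_k|,|p_k|\le r_0/(1+2\kappa)$ on it. Both trajectories cost at most $J^0$, so $\|y\|,\|p\|\le C$. Hence at most $K_0$ blocks are not good, for an integer $K_0$ independent of $N$, $t$ and $j$.

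Let $S$ be a good block with first stage $s$, and let $a=\Gamma_sd\in\V_t$. Before $S$, the pair $(p+a,\,y-a)$ equals $(y,p)$. After $S$, it equals $(p,y)$. On $S$, both members lie in the ball of radius $r_0$, by \eqref{eq:cut}. So both belong to $\F$, and Lemma~\ref{lem}(b) gives $J(y-a)\ge J(y)$. Therefore
\begin{align*}
J(p+a)-J(p)&\le J(p+a)-J(p)+J(y-a)-J(y)\\
&=\sum_{k\in S}\big[h(p_k+a_k)-h(p_k)+h(y_k-a_k)-h(y_k)\big]\\
&\le\sum_{k\in S}\big[\nabla h(p_k+a_k)-\nabla h(y_k-a_k)\big]^\top a_k\\
&\le C\|2a-d\|_S\|a\|_S\le C\|d\|_S^2 .
\end{align*}
The trajectory $p+a$ agrees with $z$ up to stage $t$, so the left side is at least $\gamma_t$. By \eqref{eq:growth}, a constant multiple of it also bounds $\|a\|^2\ge\|d\|^2_{[0,s)}$. Thus, for a constant $C_1>0$,
\begin{equation}\label{eq:hole}
\gamma_t\le C_1\|d\|_S^2,\qquad\|d\|^2_{[0,s)}\le C_1\|d\|_S^2 .
\end{equation}

Suppose that $M:=\lfloor(N-1)/\nu\rfloor-K_0\ge1$. Let $\Sigma_i$ be the sum of $|d_k|^2$ up to the end of the $i$-th good block. By \eqref{eq:hole}, $\Sigma_{i-1}\le C_1(\Sigma_i-\Sigma_{i-1})$. Equivalently, $\Sigma_{i-1}\le\beta\Sigma_i$ with $\beta=C_1/(1+C_1)$. Hence
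\[
\gamma_t\le C_1\Sigma_1\le C_1\beta^{M-1}\|y^t-p^t\|^2_{I_t}.
\]
Summing over $t$ and using \eqref{eq:yp} gives $e_j\le CN^2\beta^{N/\nu}e_{j-1}$. Choose any $\sigma\in(\beta^{1/\nu},1)$. The finitely many horizons with $M<1$ are covered by enlarging $C$, since $e_j\le e_{j-1}$. \cvd

The horizon needed in Theorem~\ref{th:long} depends on the task. A change in the stage cost removes this dependence. Put $\Z_i=(1-2^{-i})\Z$, fix any $\varepsilon_0>0$, and define
\begin{equation}\label{eq:bar}
b(p)=\sum_{i\ge1}8^i\dist(p,\Z_i)^2,\qquad h_j=h+\varepsilon_jb,\qquad\varepsilon_j=\varepsilon_0(j+1)^{-1/5}.
\end{equation}
At iteration $j$, the \emph{barrier LMPC} uses $h_j$ in place of $h$, both in \eqref{eq:lmpc} and in evaluating the stored tails in \eqref{eq:data}. Each step is still a convex program. Let $J_j$ be the total cost associated with $h_j$, and let $\Phi_j=J_j(z^j)$. As before, $J^j$ is the original cost of $z^j$.

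\begin{theorem}\label{th:barrier}
Consider system \eqref{eq:sys} in closed loop with the barrier LMPC, with $N\ge\nu+1$. Let Assumptions \ref{a1}--\ref{a3} hold, and let all stages of $z^0$ lie in $\Int\Z$. Then the controller is always feasible, $\Phi_j$ is finite and non-increasing, and
\[
J^*\le J^j\le\Phi_j\le J^*+Cj^{-1/10}\qquad(j\ge1).
\]
In particular, $\|z^j-z^*\|\to0$.
\end{theorem}

\pf The sets $\Z_i$ increase to $\Int\Z$, and $\Z_{i+1}=\Z_i+2^{-i-1}\Z$. A point outside $\Z_{i+1}$ thus has distance at least $2^{-i-1}r_0$ from $\Z_i$, so
\begin{equation}\label{eq:blow}
p\notin\Z_{i+1}\ \Longrightarrow\ b(p)\ge2^{i-2}r_0^2 .
\end{equation}
The function $b$ is convex and lower semicontinuous, and it vanishes on $\Z_1$. It is finite exactly on $\Int\Z$, where the sum is locally finite. On $\Z_{i+1}$ only the first $i$ terms contribute to $b$ and $\nabla b$. The squared distance to a closed convex set has a $2$-Lipschitz gradient, and $\dist(p,\Z_l)\le2^{-l}|p|$ for $p\in\Z$. Consequently,
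\begin{equation}\label{eq:bup}
\text{on }\Z_{i+1},\qquad b(p)\le2^{i+1}|p|^2\quad\text{and}\quad\nabla b\text{ is }(3\cdot8^i)\text{-Lipschitz}.
\end{equation}
All stages of $z^0$ lie in a single $\Z_{i_0}$, so $\Phi_0<\infty$.

The proof of Lemma~\ref{lem} applies to $h_j$, with $J_j(z^{j-1})\le\Phi_{j-1}$ in place of $J^{j-1}$. Indeed, $h_j$ is convex and lower semicontinuous, it dominates $h$, and its midpoint gap is at least $D$. This gives feasibility and
\[
\Phi_j\le\Phi_{j-1},\qquad J_j(y^t)\le\Phi_0,\qquad\rho^2\le C(\Phi_{j-1}-\Phi_j).
\]
Every stage of $z^j$ and of the plans satisfies $b\le\Phi_0/\varepsilon_j$. By \eqref{eq:blow}, these stages lie in some $\Z_{i+1}$ with $2^i\le C/\varepsilon_j$. By \eqref{eq:bup}, part (d) of the lemma holds with $L\le C\varepsilon_j^{-2}$. Since the stages are interior, part (b) gives $\langle\nabla J_j(y^t),w\rangle=0$ for all $w\in\V_t$.

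Let $\alpha=(j+1)^{-1/10}$ and $p=(1-\alpha)z^*+\alpha z^0$. The stages of $p$ lie in $(1-\alpha2^{-i_0})\Z$. So \eqref{eq:bup} gives $\sum_kb(p_k)\le C/\alpha$, and
\[
J_j(p)\le J^*+C\alpha+C\varepsilon_j/\alpha\le J^*+Cj^{-1/10}.
\]
Put $d=z^j-p$ and $w^t=\Gamma_{t+1}d-\Gamma_td$. Since $N\ge\nu+1$, we have $w^t\in\V_t$. Moreover $\sum_tw^t=d$ and $\sum_t\|w^t\|^2\le C\|d\|^2\le C$. Part (d) yields
\begin{equation}\label{eq:brate}
\Phi_j-J^*\le Cj^{-1/10}+Cj^{2/5}(\Phi_{j-1}-\Phi_j)^{1/2}.
\end{equation}
Some index $l\in(j/2,j]$ has $\Phi_{l-1}-\Phi_l\le2\Phi_0/j$. Apply \eqref{eq:brate} at $l$ and use $\Phi_j\le\Phi_l$. The last claim follows from \eqref{eq:growth}. \cvd

\begin{remark}
For the barrier LMPC, monotonicity is proved for the upper bound $\Phi_j$ and not for $J^j$. The exponent $1/10$ is not claimed to be optimal.
\end{remark}

\section{EXAMPLES: SHARPNESS OF THE RESULTS}\label{sec:ex}

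In this section we show that the horizon, the splitting property and the geometric rate cannot be improved. We say that the LMPC \emph{stalls} at $z^0$ if $z^j=z^0\ne z^*$ for all $j$.

\subsection{The horizon}\label{sec:short}

\begin{proposition}\label{prop:short}
For every $(A,B)$, and every $\Z$ with the origin in its interior, there are a positive definite quadratic cost, a state $x_S$ and a trajectory $z^0$ in $\Int\Z$ at which the LMPC and the barrier LMPC stall for all $N\le\nu$.
\end{proposition}

\pf After a state feedback and changes of coordinates, the system on its reachable subspace consists of decoupled chains of delays, the longest of length $\nu$ \citep{Brunovsky}. Write this chain as $q^i_{k+1}=q_k^{i+1}$ for $i<\nu$ and $q^\nu_{k+1}=v_k$. Let $\zeta$ collect all other state and input coordinates, and take
\[
h=|q|^2+(v+q^1)^2+|\zeta|^2 .
\]
Ignore the constraints at first. Start from $q_0=(1,0,\dots,0)$ with all other states zero, and let $z^0$ use zero transformed inputs. It reaches the origin in one step and costs $2$. The safe set is the segment from $0$ to $x_S$.

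At time $0$, the predicted terminal state of the chain is $(0,\dots,0,v_0,\dots,v_{N-1})$. The terminal constraint forces $v_0\ge0$. The first stage alone then costs at least $1+(1+v_0)^2\ge2$. So following $z^0$ is the unique solution of \eqref{eq:lmpc}, and $z^1=z^0$. However, the input $v_0=-\alpha$ followed by zeros costs $1+(1-\alpha)^2+(\nu+1)\alpha^2<2$ for small $\alpha>0$.

Finally, scale both trajectories into $\Z_1$. There the constraints are inactive and the barrier vanishes. \cvd

Hence, without constraints, the LMPC converges to the optimum for all admissible costs and initial data \emph{if and only if} $N\ge\nu+1$. In particular, Theorem 3 of \citet{RB17}, as printed, fails for every $N>1$. Their double integrator has $\nu=2$. The errors they report, at least $10^{-1}$ for $N=2$ and below $10^{-5}$ for $N=4$, are consistent with this threshold.

A variant shows that differentiability is needed, even under the interior condition of their Theorem 4. Take a single unconstrained chain of length $N$. Add an input $w^i$ to the equation of each $q^i$ with $i<N$, so that $B=I$ and the interior condition holds. Add $|w|^2+2|w|_1$ to $h$. The terminal constraint now forces $v_0\ge-\sum_k|w_k|_1$. Every plan therefore costs at least $2+2v_0+2\sum_k|w_k|_1\ge2$, and the LMPC stalls again.

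\subsection{The splitting property}

The next result shows that every pattern of active constraints that is not splittable can trap the controller, once autonomous states are allowed in the model. Such states do not change $\nu$ or the splitting property.

\begin{proposition}\label{prop:nec}
Let $(A,B)$ be stabilizable, let $\Z$ be a polyhedron with the origin in its interior, and let $N\ge\nu+1$. Suppose that $\bar z\in\F$ is not $N$-splittable. Then one can append unconstrained, autonomous, nilpotent states to \eqref{eq:sys}, and choose a positive definite quadratic cost, so that the LMPC stalls at a trajectory with the same active constraints as $\bar z$ at every stage.
\end{proposition}

\pf Let $d\in\K$ have no head at time $t_0$. Choose $T\ge\max\{\tau,t_0\}+N$ so large that the unconstrained optimal trajectory from $\bar x_T$ for the stage cost $|z_k|^2$ stays in $\Int\Z$. Replace the tail of $\bar z$ by this trajectory. The cone $\K$ does not change.

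Consider the sums $\sum_{t<T}w^t$ with $w^t\in\K\cap\V_t$, restricted to their first $T$ stages. They form a polyhedral cone. This cone does not contain the restriction of $d$, since otherwise $\sum_{t<t_0}w^t$ would be a head of $d$ at time $t_0$. By separation, there is a linear function $\varphi$ of the first $T$ stages with $\varphi(d)<0$ and $\varphi\ge0$ on every $\K\cap\V_t$.

Let $\Pi$ be the Riccati matrix for the stage cost $|z_k|^2$. For a finitely supported variation $w$, the costate equations give
\[
\sum_{k\ge T}\bar z_k^\top w_k=\bar x_T^\top\Pi\,[A\ \ B]\,w_{T-1}.
\]
We can therefore choose vectors $c_k$, zero for $k\ge T$, such that the derivative of $\sum_k|z_k-c_k|^2$ at $\bar z$ equals $\varphi$ on finitely supported variations.

Append a shift register $s\in\rr^{T+N}$ whose states $s_0,\dots,s_{T+N-1}$ are the unit vectors, with $s_k=0$ afterwards. Define $G$ by $Gs_k=c_k$. Use the stage cost $|z_k-Gs_k|^2+|s_k|^2$ and the first trajectory $(\bar z,s)$.

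Suppose that the controller has followed $\bar z$ until time $t$. If $t<T$, the value $s_{t+N}$ forces the terminal state to be $\bar x_{t+N}$. Every competing plan is then $\bar z+w$ with $w\in\K\cap\V_t$, and its excess cost is at least $\varphi(w)\ge0$. If $t\ge T$, then $\bar z$ is the optimal infinite horizon continuation, and by Lemma~\ref{lem}(a) no plan has a smaller objective. By uniqueness, the controller repeats $\bar z$. Yet $\bar z+\alpha\Gamma_Td$ is feasible and cheaper for small $\alpha>0$, because $\varphi(\Gamma_Td)=\varphi(d)<0$. \cvd

\subsection{The rate}

\begin{proposition}\label{prop:rate}
Consider the unconstrained system with state $x=(q,s,s')$ and
\[
q_{k+1}=q_k+u_k,\qquad s_{k+1}=s_k/2,\qquad s'_{k+1}=s'_k/4 .
\]
Let $h=|x|^2+u^2$ and $x_S=(1,1,1)$, and let $z^0$ use the inputs $-1,0,0,\dots$. Then $e_j\ge81^{-N(j+1)}$ for all $N\ge2$ and $j\ge0$.
\end{proposition}

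\pf The optimal trajectory has $q_k^*=\lambda^k$ with $\lambda=(3-\sqrt5)/2>1/3$. Put $\eta_k^j=\lambda^k-q_k^j$. Then $\eta^0_k\ge0$ and $\eta_N^0\ge3^{-N}$.

The points $(2^{-k},4^{-k})$ and the origin lie on a parabola, so each is an extreme point of their convex hull. The terminal value of $q$ at time $t$ is therefore a convex combination of the values $q^i_{t+N}$ with $i<j$.

Each plan is optimal between its endpoints. Its error $\eta_k=\lambda^k-q_{k|t}$ thus satisfies the Euler equation $3\eta_k=\eta_{k-1}+\eta_{k+1}$ for $t<k<t+N$. If the error is nonnegative at both ends, it is nonnegative throughout, since a negative minimum would violate this equation. Then $\eta_k\ge\eta_{k\pm1}/3$ for $t<k<t+N$. By induction on $j$ and $t$, all errors are nonnegative, and for $j\ge1$,
\[
\eta^j_{t+1}\ge\eta_t^j/3,\qquad\eta_1^j\ge3^{-(N-1)}\min_{i<j}\eta_N^i .
\]
It follows that $\eta_N^j\ge9^{-(N-1)}\min_{i<j}\eta^i_N$, and so $\eta_N^j\ge3^{-N}9^{-(N-1)j}$. Finally, $z^*$ is the element of least norm in the affine set $\F$. Hence $e_j=\|z^j-z^*\|^2\ge(\eta_N^j)^2$. \cvd

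In this example the iterations converge to $z^*$ for every $N\ge2$, by Theorem~\ref{th:main}, but they never reach a fixed point. Together with Theorem~\ref{th:long}, the proposition shows that $\log(1/e_j)$ has exact order $Nj$ for large $N$ and $j$.

\section{CONCLUSIONS}

The LMPC for linear systems converges geometrically to the infinite horizon optimum when the cost is smooth and strongly convex, the horizon exceeds the controllability index, and one cluster point is splittable. This removes the convergence hypothesis of the earlier optimality theorems, weakens the LICQ condition and adds a rate. For arbitrary closed convex constraints, no qualification is needed if the horizon is long enough, or if a vanishing barrier is used from a strictly feasible start. We have not determined whether the trajectories of the unmodified controller converge to some limit when the horizon is short and splitting fails.

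\end{document}
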